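# Random Coefficient Panels with Many Moment Conditions: The $T^2/\log n$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many moment conditions a panel GMM model can have before the moments of its random coefficients cease to be estimable at the rate $\sqrt n$. The panel has $n$ individuals, $T$ periods and $K$ moment conditions per individual. Fernández-Val and Lee (2013) hold $K$ fixed. We let $K$ grow while the joint strength of the conditions stays fixed, with $T\ge(\log n)^6$ and with $T$ and $K$ at most polynomial in $n$. For analytic moment functions with bounded fourth moments and geometrically mixing data, we construct an estimator that is asymptotically equivalent to averaging over the true coefficients whenever $K\le cT^2/\log n$. This order cannot be improved. In a Gaussian linear IV model with $K\ge C_\varepsilon T^2/\log n$, no estimator has worst-case error below $n^{-\varepsilon}$. For the first two moments of a bounded scalar coefficient in the linear model, we also describe the minimax risk past the threshold. It vanishes if and only if $K\le T^2n^{o(1)}$. For larger $K$ its limit is an explicit step function, with jumps at $K=T^2n^{1/k}$, $k=1,2,\dots$

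## 1. Introduction

This paper studies how heavily a panel model with random coefficients and endogenous regressors can be overidentified. Fernández-Val and Lee (2013), FVL hereafter, estimate such models by running GMM on each individual's time series, averaging, and removing the leading incidental parameter bias. Unlike the earlier corrections of Hahn and Newey (2004) and Hahn and Kuersteiner (2011), theirs covers overidentified models and targets the moments of the random coefficients. We examine how these two features interact.

FVL assume that the number $K$ of moment conditions is fixed. This matters because the best combination of the conditions differs across individuals and has to be learned from $T$ observations. When $K>T$ the estimated weighting matrices are singular, and individual two-stage least squares generally coincides with OLS. One might therefore expect fixed effects estimation to break down near $K=T$.

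We show that the threshold is of order $T^2/\log n$. Throughout, the moment conditions jointly identify each individual's parameters with a strength bounded away from zero and infinity. Nothing is known about which conditions are informative for whom. The panel satisfies $T\ge(\log n)^6$, and $T$ and $K$ are at most polynomial in $n$. This includes the sequences $n\asymp T$ of FVL.

Our first result is a construction. It covers linear and nonlinear models with analytic moment functions, bounded fourth moments and geometric strong mixing. We approximate the quantity of interest by a polynomial in the individual GMM objective function, and apply a split-panel jackknife with $O(\log n)$ blocks. No preliminary estimator or estimated weighting matrix is used. For $K\le cT^2/\log n$ the estimator has the same limit distribution as the average over the true coefficients.

Our second result is a lower bound for all estimators. It holds in a Gaussian linear IV model with serially independent data. For every $\varepsilon>0$, the minimax error is at least $n^{-\varepsilon}$ once $K\ge C_\varepsilon T^2/\log n$. Multiplying the number of instruments by a constant can thus take the best rate from $n^{-1/2}$ to worse than any given power of $n$.

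Our third result describes the minimax risk past the threshold, for the mean and second moment of a bounded scalar coefficient in the linear model. We find the exact first-order exponent while the risk still vanishes, and its exact limit between the jumps $K=T^2n^{1/k}$. In particular, for $T^2\le K\le T^2n^{o(1)}$ these moments can be estimated with uniform consistency, although no individual coefficient can.

The closest work on bias correction is Bonhomme, Jochmans, Newey and Weidner (2026). They combine polynomial approximation with independent copies of the data to obtain moments that are orthogonal to any chosen order, including in overidentified models. Their construction uses independent observations and preliminary estimates of the individual effects. Dhaene and Jochmans (2015) develop higher-order split-panel jackknives. Koltchinskii and Zhilova (2021) and Chang and Kuchibhotla (2026) debias smooth functionals of a single high-dimensional parameter. We build on these ideas. To reach the threshold, the order of the correction must grow like $\log n$, and its variance must be controlled without losing a logarithmic factor. We are not aware of an earlier result that determines the admissible number of moment conditions in these panels.

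For a single sample, the many weak instruments literature compares the concentration parameter with $\sqrt K$; see Chao and Swanson (2005), Newey and Windmeijer (2009), and the impossibility theorem of Mikusheva and Sun (2022). In our notation this is the condition $K=o(T^2)$. It also governs the estimation of signal strength in regression (Dicker, 2014). It is neither sufficient for $\sqrt n$ estimation of moments of random coefficients nor necessary for their consistent estimation. Our lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2019). Kong and Valiant (2018) find a related trade-off between polynomial degree and dimension in one regression with unknown design covariance.

Section 2 explains the threshold in an example. Section 3 defines the model and the estimator, and Section 4 gives its asymptotic theory. Section 5 contains the lower bounds and the minimax risk. Section 6 concludes. Proofs are in the Appendix.

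## 2. Motivating example

The discussion in this section is informal. Consider the correlated random coefficient model
$$
y_{it}=\alpha_ix_{it}+\epsilon_{it},\qquad E[w_{it}\epsilon_{it}]=0,\qquad \pi_i:=E[w_{it}x_{it}],\tag{2.1}
$$
where $w_{it}$ is a $K$-vector of standardized instruments and $E$ is taken within individual $i$. The first-stage strength $q_i:=|\pi_i|^2$ lies in a fixed interval $[\underline q,\bar q]\subset(0,\infty)$. The direction of $\pi_i$ is unrestricted. The population GMM objective function is
$$
Q_i(\alpha)=\big|E[w_{it}(y_{it}-\alpha x_{it})]\big|^2=q_i(\alpha-\alpha_i)^2 .
$$

With serially independent data, the inner product of the sample moments from two half panels is unbiased for $Q_i$. This is the idea behind jackknife IV (Angrist, Imbens and Krueger, 1999). Its variance has order $1/T+K/T^2=1/\nu$, where
$$
\nu:=\frac{T^2}{T+K}\tag{2.2}
$$
acts as an effective number of periods.

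We thus have noisy measurements of $q_i$ and $q_i\alpha_i$, and want the average of their ratio. As in Andrews and Armstrong (2017), the sign of the denominator is known. A polynomial of degree $k$ in $Q_i$ can be estimated without bias, and the best such polynomial approximates the ratio with an error geometric in $k$. The rate $\sqrt n$ therefore calls for a degree of order $\log n$. At degree $k$, however, the variance has a term of order $(Ck/\nu)^k$. This suggests the requirement $\nu\gtrsim\log n$, that is, $K\lesssim T^2/\log n$.

## 3. The Model and Estimators

The data are $z_{it}$, $i=1,\dots,n$, $t=1,\dots,T$. Individual $i$ has a latent type $\eta_i$. It contains the individual effect $\alpha_i$ and any other permanent heterogeneity, such as the first stage in (2.1). We write $E$ for expectation given the types, $\bar E$ for expectation over types, and $\mathbb E=\bar EE$.

Let $\beta_i=(\theta_0',\alpha_i')'$ collect the common parameter and the individual effect. It belongs to a fixed compact convex set $\Upsilon\subset\mathbb R^p$ with nonempty interior. The model is
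$$
g_i(\beta_i)=0,\qquad g_i(\beta):=E[g(z_{it};\beta)]\in\mathbb R^K .
$$
For a fixed function $\mu$, the quantity of interest and its infeasible estimator are
$$
\mu_0=\bar E[\mu(\beta_i)],\qquad \mu_n=n^{-1}\sum_{i=1}^n\mu(\beta_i).
$$
Powers of $\alpha$ give the moments of the random coefficients. A coordinate of $\theta$ gives a common parameter, in which case $\mu_n=\mu_0$.

Fix $r>0$ and let $\Upsilon^r=\{\beta\in\mathbb C^p:\operatorname{dist}(\beta,\Upsilon)<r\}$. Let $\mathcal B$ be the space of bounded holomorphic functions on $\Upsilon^r$, with the supremum norm $\|\cdot\|_\infty$. A function is called *real* if it is real at real arguments. A *polynomial* on $\mathcal B$ is a finite sum of bounded multilinear forms evaluated on the diagonal. It is called real if it takes real values at real functions. For a $\mathbb C^K$-valued function $f$, put
$$
Q[f](\beta):=f(\beta)'f(\beta),
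$$
without complex conjugation, and let $Q_i:=Q[g_i]$.

The estimator is indexed by a real polynomial $\Psi$ on $\mathcal B$ of degree at most $d$. Set $J=2d$ and $\ell=\lfloor T/(2J)\rfloor$. Block $j\in\{1,\dots,J\}$ consists of the periods $2(j-1)\ell<t\le(2j-1)\ell$, so consecutive blocks are separated by $\ell$ unused periods. For a nonempty set $S$ of blocks, let $\hat g_{iS}$ be the average of $g(z_{it};\cdot)$ over the periods in those blocks. Define
$$
U_i=\sum_{\emptyset\ne S\subset\{1,\dots,J\}}(-1)^{J-|S|}\,\frac{|S|^J}{J!}\;\Psi\big(Q[\hat g_{iS}]\big).\tag{3.1}
$$
For $J=2$ this is the half-panel jackknife. The estimator $\hat\mu$ is the point of the interval $\mu(\Upsilon)$ nearest to $n^{-1}\sum_iU_i$.

## 4. Asymptotic Theory for the Jackknife Estimator

The function $g$ and the distribution of the data may change with $n$. The constants in the following conditions do not.

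**Condition 1 (Sampling and asymptotics).**

(i) $(\eta_i,z_{i1},\dots,z_{iT})$ is i.i.d. across $i$.

(ii) Given $\eta_i$, the series $z_{it}$ is stationary, with strong mixing coefficient at lag $l$ at most $C_0a^l$, where $0<a<1$.

(iii) $n\to\infty$, $(\log n)^6\le T\le n^s$ and $K\le n^s$, for some $s<\infty$.

**Condition 2 (Smoothness, scale and identification).** Almost surely:

(i) $g(z;\cdot)$ is real and holomorphic on $\Upsilon^{2r}$, and $E|u'g(z_{it};\beta)|^4\le C_0$ for all $\beta\in\Upsilon^{2r}$ and all unit vectors $u\in\mathbb R^K$.

(ii) $\beta_i\in\operatorname{int}\Upsilon$, and $|g_i(\beta)|\ge c_0|\beta-\beta_i|$ on $\Upsilon$, where $c_0>0$.

(iii) $\mu$ is real, holomorphic and bounded on $\Upsilon^{2r}$.

Conditions 1(i)–(ii) are the sampling assumptions of FVL. We condition on all permanent heterogeneity, as they do in their IV example. Condition 2(i) asks for more smoothness than their five derivatives, but for far fewer moments. It also fixes the scale of the moment functions, as standardizing the instruments would. Condition 2(ii) is a quantitative form of identification from each time series. It restricts only the joint strength of the conditions, so most of them may be irrelevant and all may be individually weak.

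Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, $T$, $K$, the degree, or the distribution of the data.

**Lemma 1 (Polynomial approximation of the target).** *Under Condition 2 there are an integer $L$, a constant $r_0>0$, and real polynomials $\Psi_k$ of degree at most $Lk$, $k\ge1$, such that almost surely*
$$
|\Psi_k(Q_i)-\mu(\beta_i)|\le Ce^{-k},\qquad \sup_{\|h\|_\infty\le r_0}|\Psi_k(Q_i+h)|\le C .
$$
*The polynomials depend only on $\mu,\Upsilon,r,c_0$ and $C_0$.*

This is an approximation theorem of Bernstein–Walsh type. Since $\Psi_k$ acts on a scalar objective function, $K$ does not enter.

**Lemma 2 (Risk of the jackknife).** *Suppose that Conditions 1 and 2 hold, and fix $r_0>0$. Let $\Psi$ be a real polynomial of degree at most $d$, with $1\le d=O(\log n)$. Assume that, almost surely,*
$$
|\Psi(Q_i)-\mu(\beta_i)|\le\Delta,\qquad\sup_{\|h\|_\infty\le r_0}|\Psi(Q_i+h)|\le M,
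$$
*where $1\le M\le n^{O(1)}$. Let $V=M^2\{\nu^{-1}+(Cd/\nu)^d\}$. Then, for large $n$,*
$$
\{\mathbb E(\hat\mu-\mu_n)^2\}^{1/2}\le\Delta+C\sqrt{V/n},
$$
*and $n^{-1}\sum_i\{U_i-\mu(\beta_i)\}^2=O_P(\Delta^2+V)$.*

The weights in (3.1) are large and alternate in sign, so their cancellation has to be used. The proof bounds the variance by the mean square change in $\Psi(Q[g_i])$ when complex Gaussian noise $\zeta$ is added to $g_i$. This step uses the isometry of Bargmann (1961). For real noise, $\zeta'\zeta$ would have order $K/T$. For complex noise it has mean zero and order $\sqrt K/T$.

**Theorem 1 (Limit distribution and consistency).** *Suppose that Conditions 1 and 2 hold. Let $\hat\mu$ be built from $\Psi_k$, with $d=Lk$.*

*(i) There is $c>0$ such that, if $K\le cT^2/\log n$ and $k=\lceil\log(nT)\rceil$, then for large $n$*
$$
\mathbb E(\hat\mu-\mu_n)^2\le C\Big(\frac1{nT}+\frac K{nT^2}\Big).\tag{4.1}
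$$
*If in addition $\bar E[(\mu(\beta_i)-\mu_0)^2]\to V_\mu>0$, then*
$$
\sqrt n(\hat\mu-\mu_0)\overset d\to N(0,V_\mu),\qquad n^{-1}\sum_{i=1}^n(U_i-\hat\mu)^2\overset p\to V_\mu .
$$

*(ii) If $K\le T^2n^{o(1)}$ and $k\to\infty$ slowly enough, then $\mathbb E(\hat\mu-\mu_0)^2\to0$.*

The limit in part (i) is the one that FVL obtain in their Corollary 4 for fixed $K$. For a common parameter, (4.1) gives the rate $\sqrt{nT}$ whenever $K=O(T)$.

## 5. Lower Bounds and Minimax Risk

We return to model (2.1).

**Condition 3 (Linear IV model).** Model (2.1) holds. For fixed $\bar\alpha>0$ and $0<\underline q<\bar q$, almost surely:

(i) $|\alpha_i|\le\bar\alpha$ and $\underline q\le|\pi_i|^2\le\bar q$.

(ii) $E|u'w_{it}x_{it}|^4\le C_w$ and $E|u'w_{it}y_{it}|^4\le C_w$ for all unit vectors $u$, where $C_w\ge10^3\bar q^2(1+\bar\alpha^2)^2$ is fixed.

The restriction on $C_w$ ensures that the class contains the Gaussian designs used below. For polynomial $\mu$, Condition 3 implies Condition 2 with $\Upsilon=[-\bar\alpha-1,\bar\alpha+1]$, $r=1$ and $c_0^2=\underline q$.

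Let $\mathcal P_n$ be the class of distributions satisfying Conditions 1 and 3. Define the minimax risk
$$
R_n=\inf_{\tilde\mu}\sup_{\mathcal P_n}\{\mathbb E(\tilde\mu-\mu_0)^2\}^{1/2},
$$
where the infimum is over all estimators. Let
$$
\omega=\tfrac12\Big(\max_{|\alpha|\le\bar\alpha}\mu(\alpha)-\min_{|\alpha|\le\bar\alpha}\mu(\alpha)\Big),\qquad
\rho=\frac{\sqrt{\bar q}+\sqrt{\underline q}}{\sqrt{\bar q}-\sqrt{\underline q}},\qquad
\tau_k=\frac{\rho^k+\rho^{-k}}2 .
$$
The number $\omega$ is the minimax risk without any data.

**Theorem 2 (Lower bound).** *Let $\mu$ be continuous and nonconstant on $[-\bar\alpha,\bar\alpha]$. There is an absolute constant $C_*$ with the following property. If the integers $k=k_n\ge0$ satisfy $k=O(\log n)$ and*
$$
n\Big(\frac{C_*\nu}{k+1}\Big)^{k+1}\to0,\tag{5.1}
$$
*then $R_n\ge(1-o(1))\,\omega/\tau_k$. The bound holds on the subclass in which, given the type, the data are Gaussian and i.i.d. over $t$, with $w_{it}\sim N(0,I_K)$.*

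The bound carries over to larger models, such as those with individual intercepts. In the designs that prove it, the identity weighting matrix is optimal, and a researcher who knew $\pi_i$ would have one strong instrument for each individual. The difficulty lies entirely in not knowing the first stages.

For the first two moments of the coefficient, a Chebyshev polynomial in (3.1) matches this bound.

**Theorem 3 (Minimax risk for the mean and second moment).** *Let $\mu$ be a nonconstant real polynomial of degree at most two, and let $\lambda_n=K\log n/T^2$.*

*(i) There is $c>0$ such that $\sqrt n\,R_n\to\omega$ if $\lambda_n\le c$.*

*(ii) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, if $\lambda_n\ge C_\varepsilon$, then $R_n\ge n^{-\varepsilon}$ for large $n$.*

*(iii) If $\lambda_n\to\infty$ and $\log\lambda_n=o(\log n)$, then*
$$
\log R_n=-(1+o(1))\,\frac{\log\rho\,\log n}{\log\lambda_n}.
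$$

*(iv) Fix an integer $k\ge0$. If $n(T^2/K)^k\to\infty$ and $n(T^2/K)^{k+1}\to0$, then $R_n\to\omega/\tau_k$.*

*(v) $R_n\to0$ if and only if $K\le T^2n^{o(1)}$.*

**Example: The mean coefficient when $n\asymp T$.** Let $\mu(\alpha)=\alpha$, $\bar\alpha=1$ and $\bar q=4\underline q$, so that $\omega=1$ and $\rho=3$. Theorem 3 gives the following values.

| Number of instruments | Minimax root mean square error |
|---|---|
| $K\le cT^2/\log T$ | $(1+o(1))\,n^{-1/2}$ |
| $K\asymp T^2$ | $3^{-(1+o(1))\log n/\log\log n}$ |
| $T^{7/3}\ll K\ll T^{5/2}$ | $9/41+o(1)$ |
| $T^{5/2}\ll K\ll T^3$ | $3/5+o(1)$ |
| $K\gg T^3$ | $1+o(1)$ |

For comparison, we record the familiar many-instrument bounds in the present setting.

**Theorem 4 (Common parameters and individual coefficients).** *For large $n$:*

*(i) Over the members of $\mathcal P_n$ with $\alpha_i=\theta_0$ for all $i$, the minimax mean square error for $\theta_0$ is at least $c\min\{1,(n\nu)^{-1}\}$.*

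*(ii) Over $\mathcal P_n$, the minimax mean square error for $\alpha_1$ is at least $c\min\{1,\nu^{-1}\}$.*

By part (i), the order in (4.1) is optimal, and the rate $\sqrt{nT}$ of FVL does not extend beyond $K=O(T)$ in general. By part (ii), individual coefficients cannot be estimated with uniform consistency when $K\ge T^2$.

## 6. Conclusion

In analytic panel GMM models with fixed joint identification strength, $\sqrt n$ inference on the moments of the random coefficients extends from a fixed number of moment conditions to order $T^2/\log n$. In general it extends no further.

We have not determined the sharp constant at the threshold. The polynomials of Lemma 1 use the constants of Condition 2, and are designed to prove attainability rather than for use in small panels. The lower bounds concern unrestricted first stages. Sparsity, or similarity of first stages across individuals, could allow more moment conditions.

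## Appendix A. Upper Bounds

### A.1. Proof of Lemma 1

Condition 2(i) gives $|g_i|^2\le C_1:=2C_0^{1/2}$ on $\Upsilon^{2r}$. Let $\mathcal Q$ be the set of real holomorphic functions $Q$ on $\Upsilon^{2r}$ with $|Q|\le C_1$ for which some $\beta_Q\in\operatorname{int}\Upsilon$ satisfies
$$
Q(\beta_Q)=0,\qquad Q(\beta)\ge c_0^2|\beta-\beta_Q|^2\quad\text{on }\Upsilon .
$$
Then $Q_i\in\mathcal Q$ and $\beta_{Q_i}=\beta_i$. Every $Q\in\mathcal Q$ has $\nabla Q(\beta_Q)=0$ and $\nabla^2Q(\beta_Q)\succeq2c_0^2I$.

**Part I: Holomorphic extension of the target.** Fix $Q_0\in\mathcal Q$ and let $H=\nabla^2Q_0(\beta_{Q_0})$. Take $Q\in\mathcal B$ with $\|Q-Q_0\|_\infty<\varepsilon$. On the closed complex ball of radius $\delta<r/2$ about $\beta_{Q_0}$, Cauchy's estimates give
$$
|\nabla^2Q-H|\le C(\delta+\varepsilon),\qquad|\nabla Q(\beta_{Q_0})|\le C\varepsilon .
$$
Choose $\delta$ small and then $\varepsilon$ small, independently of $Q_0$. The map $\beta\mapsto\beta-H^{-1}\nabla Q(\beta)$ is then a $1/2$-contraction of the ball into itself. Its fixed point $\beta(Q)$ is the only zero of $\nabla Q$ in the ball, and $|\beta(Q)-\beta_{Q_0}|\le C\varepsilon$. As a uniform limit of iterates, $\beta(Q)$ is holomorphic in $Q$ and is real for real $Q$.

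Suppose that $Q$ is also within $\varepsilon$ of $\tilde Q_0\in\mathcal Q$. Then
$$
c_0^2|\beta_{Q_0}-\beta_{\tilde Q_0}|^2\le Q_0(\beta_{\tilde Q_0})\le2\varepsilon .
$$
For small $\varepsilon$, the zero constructed from $\tilde Q_0$ lies in the ball about $\beta_{Q_0}$, so the two constructions agree. Hence $\Psi_\infty(Q):=\mu(\beta(Q))$ is well defined, holomorphic and bounded on the $\varepsilon$-neighborhood of $\mathcal Q$ in $\mathcal B$. It equals $\mu(\beta_Q)$ on $\mathcal Q$.

**Part II: Finitely many coordinates locate $Q$.** Take a sequence $\beta^{(1)},\beta^{(2)},\dots$ dense in $\Upsilon$, and put $x_l(Q)=Q(\beta^{(l)})/C_1$. For $Q\in\mathcal Q$ these numbers lie in $[0,1]$. We claim that there are $D<\infty$ and $\chi>0$ such that, for $Q,\tilde Q\in\mathcal Q$,
$$
\max_{l\le D}|x_l(Q)-x_l(\tilde Q)|\le2\chi\quad\Longrightarrow\quad\|Q-\tilde Q\|_\infty\le\varepsilon/8.\tag{A.1}
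$$
If not, take counterexamples with $D\to\infty$ and $\chi\to0$. By Montel's theorem, a subsequence of the differences $Q-\tilde Q$ converges locally uniformly on $\Upsilon^{2r}$, and so uniformly on $\Upsilon^r$. The limit vanishes on $\Upsilon$ and is therefore identically zero. This is a contradiction.

**Part III: Gluing Taylor polynomials.** Write $x=(x_1,\dots,x_D)$ and let $N=L_0k$, with the integer $L_0$ chosen below. For each $m\in\{0,\dots,N\}^D$, pick $Q^m\in\mathcal Q$ with $|x(Q^m)-m/N|_\infty\le\chi$. If there is no such element, pick any element of $\mathcal Q$. Let $P_m$ be the Taylor polynomial of degree $k$ of $\Psi_\infty$ at $Q^m$. Define
$$
\Psi_k(Q)=\sum_mB_m(x(Q))P_m(Q),\qquad B_m(x)=\prod_{l=1}^D\binom N{m_l}x_l^{m_l}(1-x_l)^{N-m_l}.
$$
This is a real polynomial of degree at most $(DL_0+1)k$, and $\sum_mB_m\equiv1$.

Let $Q_0\in\mathcal Q$ and $\|Q-Q_0\|_\infty\le r_0\le\varepsilon/8$. By Cauchy's estimate, the Taylor term of degree $j$ at $Q^m$ is at most $\sup|\mu|\,(\|Q-Q^m\|_\infty/\varepsilon)^j$ in modulus. Call $m$ *near* if $|m/N-x(Q_0)|_\infty\le\chi$. For near $m$, (A.1) gives $\|Q-Q^m\|_\infty\le\varepsilon/4$. Therefore, with $C_2=2+2C_1/\varepsilon$,
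$$
|P_m(Q)-\Psi_\infty(Q)|\le
\begin{cases}C4^{-k}&\text{for near }m,\\ CC_2^k&\text{for every }m.\end{cases}
$$

Put $\delta_0=r_0/C_1$ and $x=x(Q)$. The numbers $s_l=|x_l|+|1-x_l|$ lie in $[1,1+2\delta_0]$. The numbers $p_l=|x_l|/s_l\in[0,1]$ satisfy $|p_l-x_l(Q_0)|\le3\delta_0$, and
$$
|B_m(x)|\le(1+2\delta_0)^{DN}B_m(p_1,\dots,p_D).
$$
If $3\delta_0\le\chi/2$, Hoeffding's inequality shows that the weights $B_m(p_1,\dots,p_D)$ of the indices that are not near sum to at most $2De^{-N\chi^2/2}$. Hence
$$
|\Psi_k(Q)-\Psi_\infty(Q)|\le C(1+2\delta_0)^{DL_0k}\big\{4^{-k}+2D\,(C_2e^{-L_0\chi^2/2})^k\big\}.
$$
Choose $L_0$ so that $C_2e^{-L_0\chi^2/2}\le1/4$. Then reduce $r_0$ so that $(1+2\delta_0)^{DL_0}\le4/e$. The right side is at most $Ce^{-k}$, which gives both claims. ∎

### A.2. Proof of Lemma 2

Parts I–IV are conditional on the type of individual $i$, with bounds that are uniform in the type.

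Let $\mathcal H$ be the real Hilbert space of real holomorphic maps $f:\Upsilon^{2r}\to\mathbb C^K$ with $\|f\|^2=\int_{\Upsilon^{2r}}|f|^2<\infty$. Its complexification consists of all square integrable holomorphic maps. Condition 2(i) gives $E\|g(z_{it};\cdot)\|^4\le CK^2$ and $\|g_i\|\le C$. By the mean value property, every scalar holomorphic $h$ on $\Upsilon^{2r}$ satisfies
$$
\|h\|_\infty\le C\int_{\Upsilon^{2r}}|h|.\tag{A.2}
$$
In particular, $\Phi(f):=\Psi(Q[g_i+f])$ is a continuous polynomial of degree at most $J$. Write $\Phi(f)=\sum_{j=0}^JA_j(f,\dots,f)$, with $A_j$ symmetric, $j$-linear and real on $\mathcal H$.

For nonzero $h\in\mathcal B$, consider the polynomial $z\mapsto\Psi(Q_i+zr_0h/\|h\|_\infty)-\Psi(Q_i)$. It has degree at most $d$, vanishes at zero, and is bounded by $2M$ on the unit disk. Schwarz's lemma inside the disk and the maximum principle outside give
$$
|\Psi(Q_i+h)-\Psi(Q_i)|\le2M\max\big\{\|h\|_\infty/r_0,\ (\|h\|_\infty/r_0)^d\big\}.\tag{A.3}
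$$

**Part I: The jackknife is multilinear.** The map $(t,f)\mapsto t^J\Phi(f/t)$ is a homogeneous polynomial of degree $J$ on $\mathbb R\times\mathcal H$. Its symmetric $J$-linear form is
$$
F\big((t_1,f_1),\dots,(t_J,f_J)\big)=\sum_{S\subset\{1,\dots,J\}}\binom J{|S|}^{-1}A_{|S|}\big((f_j)_{j\in S}\big)\prod_{j\notin S}t_j.\tag{A.4}
$$
Let $\xi_j=\hat g_{i\{j\}}-g_i$ and $v_j=(1,\xi_j)$. The polarization identity
$$
F(v_1,\dots,v_J)=\frac1{J!}\sum_S(-1)^{J-|S|}F\Big(\sum_{j\in S}v_j,\dots,\sum_{j\in S}v_j\Big)
$$
shows that $U_i=F(v_1,\dots,v_J)$.

By (A.2) and (A.3), $|\Phi|\le MC^d$ on the complex unit ball. Cauchy's estimate and polarization give $\|A_j\|\le(2e)^jMC^d$. Hence (A.4) gives $\|F\|\le n^{O(1)}$.

**Part II: Independent blocks.** Let $\tilde v_j=(1,\tilde\xi_j)$ be independent copies of $v_1$, independent of the data, and let $\tilde U=F(\tilde v_1,\dots,\tilde v_J)$. The terms of (A.4) are then orthogonal. Thus $E\tilde U=\Psi(Q_i)$ and
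$$
\operatorname{Var}\tilde U=\sum_{j=1}^J\binom Jj^{-1}a_j,\qquad a_j:=E\big[A_j(\tilde\xi_1,\dots,\tilde\xi_j)^2\big].
$$
Write the covariance operator of $\xi_1$ as $\sum_l\phi_l\otimes\phi_l$, with the $\phi_l$ orthogonal and $\sum_l\|\phi_l\|^2<\infty$. Then
$$
a_j=\sum_{l_1,\dots,l_j}A_j(\phi_{l_1},\dots,\phi_{l_j})^2 .
$$
Let $Z_l$ be independent standard complex Gaussian variables, and put $\zeta=(e/J)^{1/2}\sum_lZ_l\phi_l$. The monomials $Z^m$, for multi-indices $m$, are orthogonal and satisfy $E|Z^m|^2=m!$. Expanding $A_j(\zeta,\dots,\zeta)$ in these monomials gives
$$
E|\Phi(\zeta)-\Phi(0)|^2=\sum_{j=1}^Jj!\,(e/J)^ja_j .
$$
Infinite sums are justified because the $A_j$ are bounded and the series for $\zeta$ converges in every moment. Since $J(J-1)\cdots(J-j+1)\ge(J!)^{j/J}\ge(J/e)^j$, we have $\binom Jj^{-1}\le j!(e/J)^j$. Therefore
$$
\operatorname{Var}\tilde U\le E|\Psi(Q_i+h)-\Psi(Q_i)|^2,\qquad h:=2g_i'\zeta+\zeta'\zeta.\tag{A.5}
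$$

**Part III: The size of the noise.** Fix $\beta\in\Upsilon^{2r}$. Davydov's inequality bounds a covariance by a constant times the product of the two $L^4$ norms and the square root of the mixing coefficient. It gives $E|u'\xi_1(\beta)|^2\le C/\ell$ for unit $u\in\mathbb R^K$. Since $J\ell\ge T/4$, the vector $(\operatorname{Re}\zeta(\beta),\operatorname{Im}\zeta(\beta))\in\mathbb R^{2K}$ is centered Gaussian with covariance at most $(C/T)I$.

For $2\le b\le T$, the $L^b$ norm of $g_i(\beta)'\zeta(\beta)$ is thus at most $C\sqrt{b/T}$.

The variable $\zeta(\beta)'\zeta(\beta)$ has mean zero, because $\sqrt{-1}\,\zeta$ and $\zeta$ have the same law. Its real and imaginary parts are Gaussian quadratic forms. Each is therefore distributed as $\sum_{l\le2K}c_l(N_l^2-1)$, with $N_l$ independent standard normal and $|c_l|\le C/T$. By Bernstein's inequality, their $L^b$ norms are at most $C(\sqrt{bK}+b)/T$.

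Combining these bounds with (A.2) and Minkowski's inequality yields
$$
(E\|h\|_\infty^b)^{1/b}\le C\sqrt{b/\nu},\qquad 2\le b\le T .
$$
Taking $b=2$ and $b=2d$ in (A.3) and (A.5) gives $\operatorname{Var}\tilde U\le CV$.

**Part IV: Serial dependence.** Let $G=\exp(\log^3n)$ and $v_j^*=v_j1\{\|v_j\|\le G\}$. Put $U_i^*=F(v_1^*,\dots,v_J^*)$, and define $\tilde v_j^*$ and $\tilde U^*$ in the same way. Since $E\|v_j\|^4\le n^{O(1)}$, the events $U_i^*\ne U_i$ and $\tilde U^*\ne\tilde U$ have probability at most $n^{O(1)}G^{-4}$. By independence,
$$
E\tilde U^4\le\|F\|^4(E\|v_1\|^4)^J\le\exp\{O(\log^2n)\}.
$$
By the Cauchy–Schwarz inequality, the first two moments of $\tilde U^*$ and $\tilde U$ differ by at most $G^{-2}\exp\{O(\log^2n)\}$.

We now use an inequality of Dehling and Philipp (1982). Let $X$ and $Y$ be bounded random elements of a separable Hilbert space, and let their $\sigma$-fields have strong mixing coefficient $a_*$. Then, for an absolute constant $C$,
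$$
|E\langle X,Y\rangle-\langle EX,EY\rangle|\le Ca_*\operatorname{ess\,sup}\|X\|\operatorname{ess\,sup}\|Y\| .
$$

Replace $v_j^*$ by $\tilde v_j^*$ in $U_i^*$, one at a time, for $j=J,\dots,1$. At step $j$, condition on the copies already inserted. The form then equals $\langle Y,v_j^*\rangle$, where $Y$ depends only on earlier blocks and $\|Y\|\le\|F\|G^{J-1}$. Its square equals $\langle Y\otimes Y,v_j^*\otimes v_j^*\rangle$. Each replacement therefore changes the first two moments by at most
$$
Ca^\ell(1+\|F\|G^J)^2=a^\ell\exp\{O(\log^4n)\}.
$$
By Condition 1(iii), $\ell$ is at least of order $\log^5n$. With $\varepsilon_n=\exp(-\log^2n)$, we conclude that for large $n$
$$
\Pr(U_i^*\ne U_i)\le\varepsilon_n,\qquad|EU_i^*-\Psi(Q_i)|\le\varepsilon_n,\qquad E\{U_i^*-\Psi(Q_i)\}^2\le CV+\varepsilon_n.\tag{A.6}
$$

**Part V: Averaging.** Given the types, the $U_i^*$ are independent. The bounded interval $\mu(\Upsilon)$ contains $\mu_n$, so projecting on it does not increase the error. Thus (A.6) gives
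$$
\{\mathbb E(\hat\mu-\mu_n)^2\}^{1/2}\le\Delta+\varepsilon_n+\sqrt{(CV+\varepsilon_n)/n}+C\sqrt{n\varepsilon_n}.
$$
The terms in $\varepsilon_n$ are negligible because $V\ge1/T\ge n^{-s}$. The second claim of the lemma follows from (A.6) and Markov's inequality. ∎

### A.3. Proof of Theorem 1

By Lemma 1, Lemma 2 applies with $d=Lk$, $\Delta=Ce^{-k}$ and $M=C$.

(i) Here $k\le(s+1)\log n+1$ and $1/\nu\le1/T+c/\log n$. For $c$ small and $n$ large, $Cd/\nu\le1/e$. Hence $(Cd/\nu)^d\le e^{-k}\le1/(nT)$ and $V\le C/\nu$, which gives (4.1).

Since $\nu\to\infty$, we have $\sqrt n(\hat\mu-\mu_n)\to0$ in mean square. The limit distribution follows from the central limit theorem for the bounded variables $\mu(\beta_i)$. Consistency of the variance estimator follows from the second claim of Lemma 2 and the triangle inequality.

(ii) We have $1/\nu\le n^{\delta_n}$ for some positive $\delta_n\to0$. Let $k\to\infty$ with $k\delta_n\to0$ and $k\le\log\log n$. Then $\Delta\to0$ and $V\le n^{o(1)}$. Finally, $\mathbb E(\mu_n-\mu_0)^2\le C/n$. ∎

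## Appendix B. Lower Bounds

### B.1. A Gaussian family

Let $\mathbf e_\alpha=(1,\alpha)'$ and $\sigma^2=2\bar q(1+\bar\alpha^2)$. A type is a triple $(q,\alpha,\pi)$, with $0\le q\le\bar q$ and $|\alpha|\le\bar\alpha$. Given the type, draw independently over $t$
$$
w_t\sim N(0,I_K),\qquad\binom{x_t}{y_t}\,\Big|\,w_t\sim N\big(\mathbf e_\alpha\,w_t'\pi,\ \sigma^2I_2-q\,\mathbf e_\alpha\mathbf e_\alpha'\big).\tag{B.1}
$$
The covariance matrix is at least $\sigma^2I_2/2$. The error $y_t-\alpha x_t$ is independent of $w_t$, and $E[w_tx_t]=\pi$.

If $|\pi|^2\in[\underline q,\bar q]$, then $x_t$ and $y_t$ have variances at most $3\bar q(1+\bar\alpha^2)$. By the Cauchy–Schwarz inequality, the moments in Condition 3(ii) are then at most $105\cdot9\,\bar q^2(1+\bar\alpha^2)^2\le C_w$. Every distribution on such types therefore defines a member of $\mathcal P_n$.

Now let $\pi\mid q,\alpha\sim N(0,qI_K/K)$. Let $W$ be the $T\times K$ matrix of instruments, and let $\delta_1,\dots,\delta_T\ge-1$ be the eigenvalues of $WW'/K-I_T$. Given $(q,\alpha,W)$, the stacked vector of the $(x_t,y_t)$ is centered Gaussian with covariance
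$$
\sigma^2I_{2T}+q\,(WW'/K-I_T)\otimes\mathbf e_\alpha\mathbf e_\alpha'.
$$
After a rotation that depends only on $W$, it consists of independent pairs with laws
$$
N(0,\ \sigma^2I_2+q\delta_t\mathbf e_\alpha\mathbf e_\alpha'),\qquad t=1,\dots,T.\tag{B.2}
$$
Put $\kappa_\alpha=|\mathbf e_\alpha|^2/\sigma^2\le1/(2\bar q)$. The density of (B.2) with respect to $P_0=N(0,\sigma^2I_{2T})$ is
$$
\mathcal L_{q,\alpha}=\prod_{t=1}^T\varphi(q\kappa_\alpha\delta_t,u_t),\qquad\varphi(z,u)=(1+z)^{-1/2}\exp\Big\{\frac{zu^2}{2(1+z)}\Big\}.\tag{B.3}
$$
Here $u_t$ is the standardized coordinate of pair $t$ in the direction $\mathbf e_\alpha$. Under $P_0$ the $u_t$ are independent standard normal.

We will use Le Cam's two-point inequality. Suppose that two sample distributions are at total variation distance $\mathrm{TV}$ and their targets differ by $2b$. Then the average of the two mean absolute errors of any estimator is at least $b(1-\mathrm{TV})$.

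### B.2. Proof of Theorem 2

We will choose $C_*\ge4$. For large $n$, (5.1) then gives $\nu\le(k+1)/4=O(\log n)$. This forces $K\ge T$, since otherwise $\nu\ge T/2$.

**Part I: Two distributions of types.** Let $\delta=(\log n)^{-2}$ and $I'=[\underline q(1+\delta),\ \bar q/(1+\delta)]$. Let $\mathsf t$ be the Chebyshev polynomial of degree $k$ rescaled to $I'$, with value one at the left endpoint, and put $\tau'=\mathsf t(0)$. Then $\tau'$ is given by the formula for $\tau_k$ with $\rho$ replaced by $\rho(1+O(\delta))$. Since $k\delta\to0$, we have $\tau'/\tau_k\to1$.

Let $q^{(0)}<\dots<q^{(k)}$ be points of $I'$ with $\mathsf t(q^{(j)})=(-1)^j$. The Lagrange weights $\gamma_j=\prod_{l\ne j}q^{(l)}/(q^{(l)}-q^{(j)})$ have signs $(-1)^j$. Hence
$$
\sum_j\gamma_jP(q^{(j)})=P(0)\ \text{ for all polynomials }P\text{ of degree at most }k,\qquad\sum_j|\gamma_j|=\tau'.\tag{B.4}
$$

Let $\alpha_+$ maximize and $\alpha_-$ minimize $\mu$ on $[-\bar\alpha,\bar\alpha]$. Define $\Pi_+$ as follows. Draw $j$ with probability $|\gamma_j|/\tau'$ and set $q=q^{(j)}$. Set $\alpha=\alpha_+$ if $j$ is even and $\alpha=\alpha_-$ if $j$ is odd. Then draw $\pi\sim N(0,qI_K/K)$. Define $\Pi_-$ by exchanging $\alpha_+$ and $\alpha_-$. Since $\sum_j\gamma_j=1$, the two values of $\mu_0$ differ by $2\omega/\tau'$.

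**Part II: The two panels are indistinguishable.** With probability at least $1-2e^{-T/2}$, all singular values of $W$ are within $2\sqrt T$ of $\sqrt K$ (Davidson and Szarek, 2001, Theorem II.13). On this event,
$$
\max_t\delta_t^2\le64T/K\le128\nu/T .
$$
Fix such a $W$. Norms in this part are taken under $P_0$.

For small complex $z$, standard normal $u$ and $b\in\{4,-2\}$,
$$
E|\varphi(z,u)|^b=|1+z|^{-b/2}\Big\{1-b\operatorname{Re}\frac z{1+z}\Big\}^{-1/2}=\exp\{O(|z|^2)\},
$$
because the terms linear in $z$ cancel. Let $\varrho=\sqrt{(k+1)/\nu}\ge2$. For complex $q$ with $|q|\le\varrho\bar q$,
$$
|q\kappa_\alpha\delta_t|^2\le32(k+1)/T\to0 .
$$
Thus (B.3) is holomorphic in $q$ on this disk. On the same disk, for an absolute constant $C_3$,
$$
\|\mathcal L_{q,\alpha}\|_4\le e^{C_3(k+1)},\qquad\|1/\mathcal L_{q,\alpha}\|_2\le e^{C_3(k+1)}.\tag{B.5}
$$

Expand $\mathcal L_{q,\alpha}$ in powers of $q$. By Cauchy's formula and Minkowski's inequality, the coefficient of $q^j$ has $L^4$ norm at most $(\varrho\bar q)^{-j}e^{C_3(k+1)}$. For $0\le q\le\bar q$, the remainder after degree $k$ therefore has $L^4$ norm at most $2(e^{C_3}/\varrho)^{k+1}$.

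Let $\mathcal L_\pm$ be the densities of one individual's data given $W$ under $\Pi_\pm$. Then
$$
\mathcal L_+-\mathcal L_-=\frac1{\tau'}\sum_j\gamma_j\big(\mathcal L_{q^{(j)},\alpha_+}-\mathcal L_{q^{(j)},\alpha_-}\big).
$$
By (B.4), the Taylor polynomials contribute $(\mathcal L_{0,\alpha_+}-\mathcal L_{0,\alpha_-})/\tau'=0$. Hence $\|\mathcal L_+-\mathcal L_-\|_4\le4(e^{C_3}/\varrho)^{k+1}$. Convexity and (B.5) give $\|1/\mathcal L_+\|_2\le e^{C_3(k+1)}$. Therefore
$$
\int\big(\sqrt{\mathcal L_+}-\sqrt{\mathcal L_-}\big)^2dP_0\le\|\mathcal L_+-\mathcal L_-\|_4^2\,\|1/\mathcal L_+\|_2\le16\Big(\frac{e^{3C_3}\nu}{k+1}\Big)^{k+1}.
$$

Set $C_*=\max\{4,e^{3C_3}\}$. The law of $W$ is the same under $\Pi_+$ and $\Pi_-$, and squared Hellinger distance is subadditive over independent individuals. The two laws of the whole panel thus satisfy
$$
\mathrm{TV}^2\le16n\Big(\frac{C_*\nu}{k+1}\Big)^{k+1}+4ne^{-T/2}\to0 .
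$$

**Part III: Restriction to $\mathcal P_n$.** Under $\Pi_\pm$, the variable $K|\pi|^2/q$ is $\chi^2_K$. The event $|\pi|^2\notin[\underline q,\bar q]$ therefore has probability at most $2e^{-cK\delta^2}\le2e^{-c\log^2n}$. Conditioning $\Pi_\pm$ on its complement gives two members of $\mathcal P_n$. This changes the laws of the panel by $o(1)$ in total variation. It changes the targets by $o(1/\tau_k)$, because $\tau_k\le n^{O(1)}$. The two-point inequality now gives $R_n\ge(1-o(1))\,\omega/\tau_k$. ∎

*Remark.* Condition 1 of FVL conditions on $\alpha_i$ alone. The bound also holds under that convention. Code the type by a Borel injection into $(0,1)$, and shift $\alpha_i$ within $[-\bar\alpha,\bar\alpha]$ by a sufficiently small multiple of its code. The type is then a function of $\alpha_i$, while the law of the panel and the target change arbitrarily little.

### B.3. Proof of Theorem 4

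In (B.1), take $q=(\underline q+\bar q)/2$ and compare $\alpha=0$ with $\alpha=\varepsilon\le\bar\alpha$. We claim that the Kullback–Leibler divergence for one individual can be made at most $C\nu\varepsilon^2$.

If $K<T$, fix $\pi$ with $|\pi|^2=q$. The divergence per period is at most $C\varepsilon^2$, and $T\le2\nu$.

If $K\ge T$, draw $\pi\sim N(0,qI_K/K)$. The covariance matrices in (B.2) are at least $\sigma^2I_2/2$, and they differ by $O(\varepsilon|\delta_t|)$ between the two hypotheses. The divergence is thus at most
$$
C\varepsilon^2\,\mathbb E\sum_t\delta_t^2=C\varepsilon^2\,T(T+1)/K\le4C\nu\varepsilon^2 .
$$
As above, conditioning on $|\pi|^2\in[\underline q,\bar q]$ changes the law of the panel by $o(1)$ in total variation.

For (i), take $\varepsilon=c\min\{1,(n\nu)^{-1/2}\}$ with $c$ small, and apply Pinsker's inequality and the two-point inequality. For (ii), let each $\alpha_i$ equal $0$ or $\varepsilon=c\min\{1,\nu^{-1/2}\}$ with equal probability. The other individuals carry no information about $\alpha_1$, so the same argument applies to the first individual alone. ∎

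## Appendix C. Minimax Risk in the Linear Model

**Lemma 3.** *Let $\mu$ be as in Theorem 3 and let $1\le k=O(\log n)$. Then, for large $n$,*
$$
R_n\le\frac\omega{\tau_k}+\frac{\{C(1+k/\nu)\}^{k/2}}{\sqrt n}.
$$

*Proof.* Write $\mu(\alpha)=m_0+m_1\alpha+m_2\alpha^2$, and let $\bar m$ be the midpoint of its range on $[-\bar\alpha,\bar\alpha]$. For $Q\in\mathcal B$, let $[Q]_j$ be its $j$th Taylor coefficient at zero, so that $|[Q]_j|\le\|Q\|_\infty$. Since $Q_i(\alpha)=q_i(\alpha-\alpha_i)^2$, we have $[Q_i]_2=q_i$. The linear functional
$$
\Lambda(Q)=(m_0-\bar m)[Q]_2-\tfrac12m_1[Q]_1+m_2[Q]_0
$$
satisfies $\Lambda(Q_i)=q_i\{\mu(\alpha_i)-\bar m\}$.

Let $\mathsf t_k$ be the Chebyshev polynomial of degree $k$ rescaled to $[\underline q,\bar q]$, with $\mathsf t_k(\underline q)=1$. Then $\mathsf t_k(0)=\tau_k$, so $P(q)=\{1-\mathsf t_k(q)/\tau_k\}/q$ is a polynomial of degree $k-1$. Define
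$$
\Psi(Q)=\bar m+\Lambda(Q)\,P([Q]_2).
$$
This real polynomial has degree at most $k$, and
$$
|\Psi(Q_i)-\mu(\alpha_i)|=|\mu(\alpha_i)-\bar m|\,|\mathsf t_k(q_i)|/\tau_k\le\omega/\tau_k .
$$
On the circle $|q|=\bar q+1$ we have $|\mathsf t_k|\le C^k$. By the maximum principle, $|P|\le C^k$ inside it. Lemma 2 therefore applies with $d=k$, $r_0=1$, $M=C^k$ and $\Delta=\omega/\tau_k$. The result follows because $\mathbb E(\mu_n-\mu_0)^2\le\omega^2/n$. ∎

### Proof of Theorem 3

(i) By (4.1), $R_n\le\omega/\sqrt n+C/\sqrt{n\nu}$, and $\nu\to\infty$. For the converse, mix two fixed types with coefficients $\alpha_+$ and $\alpha_-$ in an unknown proportion, and reveal the types. The minimax root mean square error for a binomial proportion is $1/\{2(\sqrt n+1)\}$ (Hodges and Lehmann, 1950). Hence $R_n\ge\omega/(\sqrt n+1)$.

(ii) Let $k=\lfloor\varepsilon\log n/(2\log\rho)\rfloor$, so that $\tau_k\le n^{\varepsilon/2}$. Since $\nu\le\log n/C_\varepsilon$, a large $C_\varepsilon$ makes $C_*\nu/(k+1)\le\rho^{-4/\varepsilon}$. The left side of (5.1) is then at most $1/n$. Theorem 2 gives $R_n\ge(1-o(1))\,\omega n^{-\varepsilon/2}$.

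(iii) Here $\nu\sim\log n/\lambda_n$. Fix $\varepsilon\in(0,1)$ and let $k_\pm=\lfloor(1\pm\varepsilon)\log n/\log\lambda_n\rfloor$. Then $k_\pm\to\infty$, $k_\pm=o(\log n)$ and $\log(k_\pm/\nu)\sim\log\lambda_n$.

For $k_+$, the left side of (5.1) is $n^{-\varepsilon+o(1)}$. For $k_-$, the last term in Lemma 3 is $n^{-\varepsilon/2+o(1)}$, which is negligible relative to $1/\tau_{k_-}=n^{-o(1)}$. Thus
$$
(1-o(1))\,\omega/\tau_{k_+}\le R_n\le(1+o(1))\,\omega/\tau_{k_-}.
$$
Take logarithms, use $\log\tau_k\sim k\log\rho$, and let $\varepsilon\to0$.

(iv) Here $\nu\sim T^2/K\to0$, so (5.1) holds and Theorem 2 gives the lower bound. For $k\ge1$, Lemma 3 gives the upper bound because $n\nu^k\to\infty$. For $k=0$, use the constant estimator $\bar m$.

(v) Sufficiency is Theorem 1(ii), whose proof is uniform over $\mathcal P_n$. If the condition fails, then $K\ge T^2n^\gamma$ along a subsequence, for some $\gamma>0$. Theorem 2 with a fixed $k>1/\gamma$ bounds $R_n$ away from zero along that subsequence. ∎
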